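\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\lo}{\lessapprox}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{{\Large Optimal Rates of Convergence for a Binary Choice Model with
Nonparametrically Generated Regressors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately preference parameters can be estimated
in a binary choice model under uncertainty, when the shock has conditional
median zero and agents' expectations must be estimated nonparametrically. The
expectations have $\alpha$ derivatives in $q$ conditioning variables, and the
choice problem has $r$ derivatives in the regressor that fixes the scale. We
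find the minimax exponent for all $\alpha>0$, $q\geq1$ and $r\geq1$. It has
four regimes. The exponent $r/(2r+1)$, which is optimal when expectations are
known, is retained if and only if $\alpha/q\geq\max\{r/(2r+1),1/(2r-1)\}$.
Above this threshold and for $r>1$, our estimator has the linear expansion and
normal limit of the infeasible smoothed maximum score estimator. For $r=2$,
the cube root exponent requires exactly $\alpha\geq\max\{2q/7,(2q-1)/6\}$,
whereas the existing theory of two-stage maximum score estimation requires
$\alpha\geq4q$. The estimator removes the first stage error one spatial scale
at a time, using a different bandwidth at each scale.
\end{abstract}

\section{Introduction}

This paper studies the limits of estimation in the binary choice model under
uncertainty of Ahn and Manski (1993). An agent compares two actions by their
expected outcomes. Expectations are fulfilled, so the expected gain $G(x)$
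from the first action is a difference of two regression functions, and it
enters the choice equation as a generated regressor. Chen, Lee and Sung (2014)
allowed the preference shock in this model to be heteroskedastic by inserting
an estimate of $G$ into the maximum score criterion of Manski (1975, 1985).
They showed that the cube root rate and the limit law of Kim and Pollard
(1990) survive if the first stage error is $o_p(N^{-1/3})$ in a H\"older norm
of order greater than $q=\dim x$. By the results of Stone (1982), this can
hold uniformly over a H\"older ball only if $G$ has at least $4q$ derivatives.
Their simulations led them to doubt that the theory was sharp. They also
proposed, as an open direction, obtaining faster rates by smoothing the second
stage as in Horowitz (1992).\medskip

Both issues are part of one question: how much accuracy is lost, for the best
possible estimator, because expectations are not observed? We answer it at the
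level of exponents. Let the first stage regressions have H\"older smoothness
$\alpha$. Let the choice probability and the conditional density of the
normalized regressor have H\"older smoothness $r$ in that regressor. Write
\[
s\equiv\alpha/q,\qquad D\equiv q/\min\{\alpha,1\}.
\]
We prove that the minimax rate is $N^{-\nu+o(1)}$, where
$\nu\equiv\min\{\nu_1,\nu_2,\nu_3,\nu_4\}$ and
\begin{equation}\label{nu}
\nu_1=\frac{r}{2r+1},\quad
\nu_2=\frac{rs}{2s+1},\quad
\nu_3=\frac{1+sD}{2+\frac1r+D},\quad
\nu_4=\frac{1+s\left(D+\frac{3}{r-1}\right)}{2+D+\frac{3}{r-1}},
\end{equation}
with $\nu_4=s$ if $r=1$. Each of the four terms is the strict minimum for some
$(r,\alpha,q)$. The first is the optimal exponent for known $G$ (Horowitz
(1993)). The other three are costs of the generated regressor.\medskip

Earlier work on maximum score estimation with nuisance parameters gives
sufficient conditions for particular estimators. See also Seo and Otsu (2018).
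In Gao, Xu and Xu (2020) and Chen, Gao and Wen (2025), the first stage
estimates the choice probability, and the regressors are observed. We know of
no earlier lower bound for this model that reflects the first stage. The
linear correction familiar from smooth two-step problems is not readily
available here. Its weight is the slope of the choice probability at the point
of indifference, multiplied by a density. Under heteroskedasticity of unknown
form this weight can be too rough in $x$ to be estimated.\medskip

Our methods draw on the literature on nonlinear functionals. Corrections built
from pairs of observations go back to Robins et al.\ (2008), and the use of
separate subsamples follows Newey and Robins (2018). The finest level of our
estimator is a regression-adjusted match as in Abadie and Imbens (2011).
Keeping only unusually close matches is the two-scale device introduced for
variance estimation by Aronow and Lopatto (2026) and Dobriban et al.\ (2026),
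and used for conditional treatment effects by Hou and Li (2026). The lower
bounds use moment matching as in Lepski, Nemirovski and Spokoiny (1999). For
$\nu_3$ and $\nu_4$ we follow the strategy of Aronow and Lopatto (2026), who
couple a rough design density with the regression function through truncated
interpolation polynomials, bounds on their product representations, and signed
corrections to a prior. Two ingredients are specific to the median
restriction. The estimator links each spatial scale of the first stage to its
own bandwidth in the second stage. The lower bound moves whatever cannot be
hidden in $G$ into the level or the slope of the choice probability, within a
narrow window around the point of indifference.\medskip

Section 2 describes the model and the estimator. Section 3 gives the
assumptions and the main theorems. Section 4 derives sharp smoothness
requirements and treats other generated regressors. Section 5 concludes. The
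theorems are proved in the Appendices.

\section{Corrected Score Estimation of a Binary Choice Model under Uncertainty}

We observe $N$ independent copies of $(z,x,d,y)$, where
$z=(z_1,\widetilde z)\in R\times R^{k-1}$, $x\in[0,1]^q$, $d\in\{0,1\}$ is the
action, and $y\in R^p$ is the outcome realized after the action. For
$a\in\{0,1\}$ let
\[
\mu_a(x)\equiv E(y|x,d=a),\qquad \pi_a(x)\equiv P(d=a|x),\qquad
G\equiv\mu_1-\mu_0 .
\]
We set the coefficient of $z_1$ to one. With $w\equiv(\widetilde z,G(x))$ and
$\beta\equiv(\beta_1,\beta_2)$, the decision rule is
\begin{equation}\label{model}
d=1\{v>\varepsilon\},\qquad v\equiv z_1+w'\beta,\qquad
\mathrm{Med}(\varepsilon|z,x)=0.
\end{equation}
The population score at $b=(b_1,b_2)$ and a function $\gamma$ is
\[
S(b,\gamma)\equiv E\left[(2d-1)1\{z_1+\widetilde z'b_1+\gamma(x)'b_2>0\}\right].
\]

The estimator uses $r$, $\alpha$ and the bound $B$ of Section 3. Put
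\[
\Delta\equiv N^{-\nu},\qquad \rho\equiv N^{-s/(2s+1)},\qquad
u\equiv\min\{1,\Delta N^{s}\}.
\]
Discard at most four observations and divide the rest into five folds of size
$n=N/5$. A cube of side $h$ always means a cell of the regular partition of
$[0,1]^q$ with mesh $h$. Singular matrices are inverted in the Moore--Penrose
sense.\medskip

\noindent\textbf{Step 1 (first stage).} Let $h_j=2^{-j}h_0$, $0\leq j\leq J$,
be powers of $1/2$, with $h_0$ within a factor two of $N^{-1/(2\alpha+q)}$ and
$h_J$ within a factor two of $(N^{-1}\log^2N)^{1/q}$. In each cube of side
$h_j$, regress $y$ on the polynomials in $x$ of degree less than $\alpha$,
using the observations with $d=a$. Call the fit $\widehat\mu_{a,j}$ and set
$\widehat G_j\equiv\widehat\mu_{1,j}-\widehat\mu_{0,j}$. Use fold 1 for $j=0$
and fold 3 for $j\geq1$. Let $\widehat\pi_a$ be the analogous fit of
$1\{d=a\}$ from all of fold 1 at side $h_0$, truncated to $[1/B,1]$.\medskip

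\noindent\textbf{Step 2 (pilot).} Let $\check\beta$ maximize the fold 2 analog
of $S(b,\widehat G_0)$ over $\|b\|\leq B$. If $r=1$, set
$\widehat\beta\equiv\check\beta$ and stop. Otherwise put
$\check w\equiv(\widetilde z,\widehat G_0(x))$ and
$\check v\equiv z_1+\check w'\check\beta$.\medskip

\noindent\textbf{Step 3 (matching).} If $\nu\leq s$, set $\tau(x)\equiv1$,
$\lambda\equiv1$ and $J^*\equiv J$. If $\nu>s$, let $h_*$ be the largest power
of $1/2$ with $\lambda\equiv Nh_*^q\leq u^D$. The match $(x^*,d^*,y^*)$ of a
point $x$ is the first observation of fold 4 in the same cube of side $h_*$.
Set $\tau(x)\equiv1/\lambda$ if $x$ has a match and $\tau(x)\equiv0$
otherwise. Set $J^*\equiv J+1$ and, where $\tau(x)>0$,
\begin{equation}\label{match}
\widehat G_{J+1}(x)\equiv\widehat G_J(x)
+\frac{2d^*-1}{\widehat\pi_{d^*}(x^*)}\left[y^*-\widehat\mu_{d^*,J}(x^*)\right].
\end{equation}

\noindent\textbf{Step 4 (corrected Newton step).} Let $K$ be a smooth,
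compactly supported function with $\int K=1$ and $\int t^iK(t)dt=0$ for
$1\leq i\leq\lceil r\rceil$. Let $K_\sigma(t)\equiv K(t/\sigma)/\sigma$, with
derivative $K'_\sigma$. Choose bandwidths
\begin{equation}\label{bw}
\frac{\Delta^{1/r}}{\log N}\leq\sigma\leq\Delta^{1/r},\qquad
\sigma_j\equiv\min\left\{1,\frac{\Delta}{h_{j-1}^{\alpha}\log^3N}\right\}^{1/(r-1)}.
\end{equation}
With $\mathbb{P}_n$ denoting the average over fold 5, define
\begin{align*}
M_0&\equiv\mathbb{P}_n\left[\tau(2d-1)\check wK_\sigma(\check v)\right],\qquad
\widehat V\equiv-\mathbb{P}_n\left[\tau(2d-1)\check w\check w'K'_\sigma(\check v)\right],\\
M_1&\equiv\sum_{j=1}^{J^*}\mathbb{P}_n\left[\tau(2d-1)\check wK'_{\sigma_j}(\check v)\,
\check\beta_2'\left(\widehat G_j(x)-\widehat G_{j-1}(x)\right)\right].
\end{align*}
The estimator $\widehat\beta$ is the average of
\begin{equation}\label{est}
\widehat\beta^{(1)}\equiv\check\beta+\widehat V^{-1}(M_0+M_1)
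\end{equation}
over the five cyclic rotations of the folds.\medskip

The term $M_0$ is the gradient of the smoothed score. The term $M_1$ removes
the linear effect of $\widehat G_0-G$ without estimating the weight of that
effect as a function of $x$. At fine scales the increments
$\widehat G_j-\widehat G_{j-1}$ are noisy, but their means are small. They can
therefore be paired with wide bandwidths, which keeps the variance under
control.

\section{Rate of Convergence, Asymptotic Distribution and Optimality of
$\widehat\beta$}

Let $\underline\alpha$ be the greatest integer smaller than $\alpha$. The
H\"older norm $\|h\|_\alpha$ is the largest sup norm of the derivatives of $h$
of order at most $\underline\alpha$, plus the largest
$(\alpha-\underline\alpha)$-H\"older seminorm of those of order
$\underline\alpha$. Let $g(\cdot|\widetilde z,x)$ be the conditional density
of $z_1$. Fix $r\geq1$, $\alpha>0$ and $B>1$.

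\begin{assumption}\label{A1}
Model \eqref{model} holds, and:
\begin{itemize}
\item[\textbf{C1.}] $\|\beta\|$, $\|\widetilde z\|$ and $\|y\|$ are at most $B$.
\item[\textbf{C2.}] The density of $x$ lies in $[1/B,B]$ on $[0,1]^q$, and
$\pi_0,\pi_1\geq1/B$.
\item[\textbf{C3.}] The distribution function of $\varepsilon$ given $(z,x)$
is continuous and equals $1/2$ at zero.
\item[\textbf{C4.}] For every $(\widetilde z,x)$, the functions
$z_1\mapsto g(z_1|\widetilde z,x)$ and $z_1\mapsto P(d=1|z,x)$ have norm
$\|\cdot\|_r$ at most $B$.
\item[\textbf{C5.}] $S(\beta,G)-S(b,G)\geq B^{-1}\min\{\|b-\beta\|^2,1\}$ for
all $b$.
\item[\textbf{C6.}] The components of $\mu_0$ and $\mu_1$ have norm
$\|\cdot\|_\alpha$ at most $B$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
\textbf{C7.} $\|\pi_1\|_\alpha\leq B$.
\end{assumption}

Condition C4 with $r=2$ is implied by the differentiability conditions of
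Chen, Lee and Sung (2014). Condition C5 is a uniform version of their
identification and Hessian conditions. Conditions C6 and C7 say that the
regressions in the first stage have smoothness $\alpha$. No continuity in $x$
is required of the density of $x$, of $g$, or of the distribution of
$\varepsilon$. Let $\mathcal P$ be the class of structures satisfying
C1--C7.

\begin{theorem}[Rate of Convergence]\label{T1}
There is a constant $C$ such that
\[
\sup_{P\in\mathcal P}P\left(\|\widehat\beta-\beta\|>N^{-\nu}(\log N)^C\right)\longrightarrow0 .
\]
If $\nu\leq s$, this remains true when C7 is dropped.
\end{theorem}

When the first stage is smooth enough, the logarithms disappear and not
knowing $G$ has no first-order effect. Let $\Phi(t)$ be the value of
$[2P(d=1|z,x)-1]g(z_1|\widetilde z,x)$ at $z_1=t-w'\beta$, with the dependence
on $(\widetilde z,x)$ suppressed. For $r>1$ define
\[
V\equiv E[\Phi'(0)ww'],\qquad
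\Sigma\equiv E[g(-w'\beta|\widetilde z,x)ww']\int K^2 .
\]

\begin{theorem}[Asymptotic Distribution]\label{T2}
Let $r>1$ and $s>\max\{r/(2r+1),1/(2r-1)\}$. Uniformly over the structures
satisfying C1--C6,
\begin{equation}\label{lin}
\widehat\beta-\beta=V^{-1}\frac1N\sum_{i=1}^N(2d_i-1)w_iK_\sigma(v_i)
+o_p\left((N\sigma)^{-1/2}\right).
\end{equation}
If $\sigma=N^{-1/(2r+1)}$, then $\widehat\beta-\beta=O_p(N^{-r/(2r+1)})$. If
$\sigma$ satisfies \eqref{bw} and $N\sigma^{2r+1}\to0$, then for each
structure $\sqrt{N\sigma}(\widehat\beta-\beta)$ converges in distribution to
$\mathcal N(0,V^{-1}\Sigma V^{-1})$.
\end{theorem}

The leading term of \eqref{lin} is the linearization of the smoothed maximum
score estimator that uses the true $G$. The next theorem shows that no
estimator has a better exponent than $\widehat\beta$.

\begin{theorem}[Lower Bound]\label{T3}
Let $B\geq B_0$, where $B_0$ depends only on $(r,\alpha,k,p,q)$. Suppose that
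$\delta_N=N^{-\nu'}$ for some $\nu'>\nu$, or that $\delta_N=o(N^{-\nu_1})$.
Then, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\mathcal P}
P\left(\|\widetilde\beta-\beta\|\geq\delta_N\right)\geq\frac12 .
\]
This holds even on the subclass in which $\mu_0=0$, $\pi_1$ is a known
constant, $\varepsilon$ is independent of $z$ given $x$, and $y$ is
independent of $(z,\varepsilon)$ given $(x,d)$.
\end{theorem}

The last restriction says that the agent has no information about outcomes
beyond $x$. Thus imposing this behavioral assumption cannot improve the
exponent, although our estimator does not use it.\medskip

The exponents can be read as follows. The point of indifference cannot be
located to better than $\rho$. On that scale the choice probability can
oscillate by $\rho^r$ unnoticed, which gives $\nu_2$. Next, even noiseless
outcomes would determine $G$ at a typical point only to within $N^{-s}$. If
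the target accuracy $\Delta$ is finer than that, only a fraction $u^D$ of the
agents have a neighbor close enough to be of use, and two tasks must be
performed with these $Nu^D$ agents. Estimating the level of the choice
probability to within $\Delta$ takes $\Delta^{-2-1/r}$ observations, which
gives $\nu_3$. Correcting a first stage error of size $N^{-s}$ requires the
slope with bias at most $u$. This takes $\Delta^{-2}u^{-3/(r-1)}$
observations, which gives $\nu_4$.

\section{Sharp Smoothness Requirements and a Further Application}

\begin{corollary}
(i) $\nu=r/(2r+1)$ if and only if $\alpha/q\geq\max\{r/(2r+1),1/(2r-1)\}$.
(ii) If $r=1$, then $\nu=\min\{1/3,\alpha/(2\alpha+q)\}$, and the split-sample
two-stage maximum score estimator attains this exponent.
(iii) If $r=2$, then $\nu\geq1/3$ if and only if
$\alpha\geq\max\{2q/7,(2q-1)/6\}$.
\end{corollary}

\begin{proof}
The exponent $\nu_3$ is a weighted average of $s$ and $\nu_1$, and $\nu_4$ is
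a weighted average of $s$ and $1/2$. Also $\nu_2\geq\nu_1$ if and only if
$s\geq1/(2r-1)$. This gives (i) and (ii). For $r=2$, $\nu_3\geq1/3$ is
equivalent to $3sD\geq D-1/2$, which is the condition in (iii). It implies
$s\geq2/7$. Hence $\nu_2\geq4/11$ and $3sD+9s\geq D+2$, and the latter says
that $\nu_4\geq1/3$.
\end{proof}

With a Lipschitz choice problem, the cube root exponent therefore needs
$\alpha\geq q$. With one more derivative in $z_1$, the faster rate $N^{-2/5}$
is attained as soon as $\alpha>2q/5$, even though the optimal rate for $G$
itself is then barely $N^{-2/9}$. Table 1 shows that all four regimes occur
already for Lipschitz expectations.

\begin{center}
\begin{tabular}{ccccccc}
\multicolumn{7}{c}{Table 1: Exponents for $\alpha=1$ (minimum in bold)}\\
\hline\hline
$r$&$q$&exponent for $G$&$\nu_1$&$\nu_2$&$\nu_3$&$\nu_4$\\ \hline
2&2&1/4&\textbf{2/5}&1/2&4/9&1/2\\
5/4&2&1/4&5/14&\textbf{5/16}&5/12&1/2\\
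2&3&1/5&2/5&2/5&\textbf{4/11}&3/8\\
2&5&1/7&2/5&2/7&4/15&\textbf{13/50}\\ \hline
\end{tabular}
\end{center}

The same exponent governs model \eqref{model} when the generated regressor is
a single regression $G(x)=E(y|x)$. An example is the nonparametric fitted
price in the extension of Fox (2007) suggested by Chen, Lee and Sung (2014).
In that case C6 is imposed on $G$, and no condition on $\pi_a$ is needed. Step
1 runs one regression, and \eqref{match} becomes
$\widehat G_J(x)+y^*-\widehat G_J(x^*)$. The proof of Lemma \ref{L1} applies
with $\pi_a/\widehat\pi_a$ replaced by one, and the rest of the upper bound is
unchanged. For the lower bound, divide $y$ by the constant $\pi_1$ in the
subclass of Theorem \ref{T3}.

\section{Conclusions}

This paper has found the minimax exponent for preference parameters in a
heteroskedastic binary choice model with estimated expectations. It has also
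identified exactly when the exponent for known expectations can be kept, and
it has given an estimator with the oracle normal limit above that threshold.

Some questions remain. Below the threshold our bounds agree up to a factor
$N^{o(1)}$, not up to constants. Without C7, the lower bound, Theorem \ref{T2}
and the threshold are unaffected, but we have not determined the exponent in
the region $\nu>s$. Finally, the tuning uses $r$ and $\alpha$, and we have not
studied data-driven choices or finite sample performance.

\appendix

\section{Lemmas on the First Stage and the Pilot Estimator}

We write $\lesssim$ for inequality up to a constant factor, and $\lo$ for
inequality up to a constant times a fixed power of $\log N$. The letters $c$
and $C$ denote positive constants. All statements are for large $N$ and are
uniform over the class considered.

Let $E_5$ denote expectation over a new observation with folds 1--4 held
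fixed. Let $\F$ be generated by folds 1 and 2, the pairs $(x_i,d_i)$ of fold
3, and the points $x_i$ of fold 4. Put
$\overline G_j\equiv E(\widehat G_j|\F)$, so that $\overline G_0=\widehat G_0$.
At most $n$ cubes contain a match, so $E_5\tau\lesssim1$ and
$E_5\tau^2\lesssim1/\lambda$. Statements about $\widehat G_{J+1}$ refer to
points with $\tau(x)>0$. Condition C7 is used only for this last level.

\begin{lemma}\label{L1}
On an event in $\F$ whose probability tends to one, the following hold
uniformly in $x$ and $1\leq j\leq J^*$.
\begin{itemize}
\item[(a)] $\|\widehat G_0-G\|\leq\rho\log N$,
$\ \|\overline G_j-G\|\lesssim h_{j-1}^\alpha$, and
$\|\overline G_{J^*}-G\|\lo uN^{-s}$.
\item[(b)] $E(\|\widehat G_j-\widehat G_{j-1}\|^2|\F)\lo(Nh_{j-1}^q)^{-1}$.
\item[(c)] For each $\F$-measurable function $\varphi(\widetilde z,x)$ bounded
by one,
$E(\|E_5[\tau\varphi(\widehat G_j-\overline G_j)]\|^2|\F)\lesssim1/N$.
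\end{itemize}
\end{lemma}

The proofs use the following inequalities, where $r_0\equiv\min\{r,2\}$:
\begin{equation}\label{ineq}
\rho^{r_0}\leq\Delta,\qquad N^{-r_0/3}\leq\Delta,\qquad
Nu^D\Delta^{2+1/r}\geq1,\qquad Nu^{D+3/(r-1)}\Delta^2\geq1\ \ (r>1).
\end{equation}
The second follows from $\nu\leq\nu_1$, and so do the last two if $u=1$. If
$u<1$, the last two restate $\nu\leq\nu_3$ and $\nu\leq\nu_4$. For $r\leq2$
the first restates $\nu\leq\nu_2$. For $r>2$ it says $\nu\leq2s/(2s+1)$. This
is clear if $s\geq1/2$. If $s<1/2$, then $D\geq1/s$ gives
$\nu_4\leq2/(2+1/s)$.

\begin{proof}[Proof of Lemma \ref{L1}]
There are $O(N)$ cubes of sides $h_0,\dots,h_J$, and
$Nh_j^q\gtrsim\log^2N$. By C2, Bernstein's inequality and a union bound, the
following holds with probability tending to one. Every cube of side $h_j$
contains at most $CNh_j^q$ points of each fold. Every Gram matrix of Step 1,
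written in coordinates that rescale the cube to $[0,1]^q$, has smallest
eigenvalue at least $cNh_j^q$. On this event
\[
\widehat\mu_{a,j}(x)=\sum\nolimits_iW_i(x)y_i,\qquad
|W_i(x)|\lesssim(Nh_j^q)^{-1},\qquad\sum\nolimits_i|W_i(x)|\lesssim1 .
\]
The weights vanish unless $x_i$ and $x$ share a cube, and they reproduce
polynomials of degree less than $\alpha$. The conditional bias is therefore
$O(h_j^\alpha)$ and the conditional variance is $O(1/(Nh_j^q))$. Hoeffding's
inequality for the fitted coefficients gives
$\|\widehat G_0-G\|\leq\rho\log N$ with probability tending to one. Under C7
it gives the same bound for $\widehat\pi_a-\pi_a$. Since
$h_j^{2\alpha}\lesssim1/(Nh_j^q)$, this proves (a) and (b) for $j\leq J$,
including the last claim of (a) when $J^*=J$.

Now let $J^*=J+1$. The variable $\widehat G_{J+1}$ is bounded and
$Nh_J^q\lo1$, which gives (b). Its mean given $\F$ and fold 3 is
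\begin{equation}\label{cm}
\sum_{a=0}^1(2a-1)\left[\widehat\mu_{a,J}(x)
-\frac{\pi_a(x^*)}{\widehat\pi_a(x^*)}\left(\widehat\mu_{a,J}(x^*)-\mu_a(x^*)\right)\right].
\end{equation}
Let $b_a\equiv E(\widehat\mu_{a,J}|\F)-\mu_a$. On a cube of side $h_J$, $b_a$
is a polynomial bounded by $Ch_J^\alpha$, minus the Taylor remainder of
$\mu_a$. Both parts have $\min\{\alpha,1\}$-H\"older seminorm at most
$Ch_J^{\alpha-\min\{\alpha,1\}}$. The points $x$ and $x^*$ lie in the same
such cube, and $(h_*/h_J)^{\min\{\alpha,1\}}\leq u$. Hence
$\|b_a(x)-b_a(x^*)\|\lesssim uh_J^\alpha$, and by \eqref{cm} and \eqref{ineq},
\[
\|\overline G_{J+1}-G\|\lesssim h_J^\alpha(u+\rho\log N)
\lo uN^{-s}+\rho^2\lesssim\Delta=uN^{-s}.
\]

For (c), the bound on the counts in fold 4 gives
$E_5[\tau1\{x\in Q\}]\lesssim h_j^q$ for each cube $Q$ of side $h_j$. Thus for
$j\leq J$, $E_5[\tau\varphi(\widehat G_j-\overline G_j)]$ is a sum of the
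errors $y_i-\mu_{d_i}(x_i)$ with $\F$-measurable coefficients of size
$O(1/N)$. Given $\F$, these errors are independent, bounded and centered. The
same argument applies to \eqref{cm} minus $\overline G_{J+1}$. Finally,
$\widehat G_{J+1}$ minus \eqref{cm} is constant on each matched cube. Its
values on different cubes are bounded, centered and independent given $\F$ and
fold 3, and each has weight $O(h_*^q/\lambda)=O(1/N)$.
\end{proof}

By C3 and C4, $\|\Phi\|_r\lesssim1$, $\Phi(0)=0$ and $t\Phi(t)\geq0$.
Moreover,
\begin{equation}\label{score}
S(\beta,G)-S(b,\gamma)=E\int_0^{w'\beta-\widetilde z'b_1-\gamma(x)'b_2}\Phi(t)\,dt .
\end{equation}

\begin{lemma}\label{L2}
With probability tending to one,
$\|\check\beta-\beta\|\lesssim\epsilon\equiv(\rho+N^{-1/3})\log N$.
\end{lemma}

\begin{proof}
Condition on a fold 1 for which $\|\widehat G_0-G\|\leq\epsilon$. Since
$|\Phi(t)|\lesssim|t|$, \eqref{score} gives
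$|S(b,\widehat G_0)-S(b,G)|\lesssim\epsilon(\|b-\beta\|+\epsilon)$ for
$\|b\|\leq B$. By C5, therefore,
$S(b,\widehat G_0)-S(\beta,\widehat G_0)\leq-c\delta^2$ for such $b$ whenever
$\delta/2<\|b-\beta\|\leq\delta$ and $\delta\geq C\epsilon$.

The score increments with $\|b-\beta\|\leq\delta$ form a VC class of bounded
index. They have the envelope $1\{|z_1+\check w'\beta|\leq C\delta\}$, whose
mean is $O(\delta)$. For such a class, the expected supremum of the centered
sample mean is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope (van
der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)). By Markov's
inequality, $\delta/2<\|\check\beta-\beta\|\leq\delta$ has probability at most
$C(N\delta^3)^{-1/2}$. The sum over dyadic $\delta\geq C\epsilon$ tends to
zero.
\end{proof}

\section{Proof of the Rate of Convergence and the Asymptotic Distribution}

By \eqref{ineq}, $\epsilon^{r_0}\lo\Delta$. For $r=1$, Theorem \ref{T1} thus
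follows from Lemma \ref{L2}. Let $r>1$ from now on, and define
\[
L\equiv\mathbb{P}_n[\tau(2d-1)wK_\sigma(v)],\qquad
V_\tau\equiv E_5[\tau\Phi'(0)ww'],
\]
\[
\varrho\equiv\sigma^{r-1}+\epsilon^{r_0-1}+(N\lambda\sigma^3)^{-1/2},\qquad
\Psi\equiv\max\{u^{-3/(r-1)},\rho^2\Delta^{-3/r}\}.
\]

\begin{lemma}\label{L3}
The smallest eigenvalue of $V_\tau$ is at least $c$ with probability tending
to one. Moreover $\widehat V=V_\tau+O_p(\varrho)$, and
\[
M_0+M_1-\widehat V(\beta-\check\beta)
=L+O_p\left(\epsilon\varrho+\Delta/\log N+R_N\right)
\]
for a sequence $R_N\lo uN^{-s}+N^{-1/2}+\{\Psi/(N\lambda)\}^{1/2}$.
\end{lemma}

\begin{proof}
Letting $b\to\beta$ in \eqref{score} and using C5 shows that the smallest
eigenvalue of $V$ is at least $2/B$. If $\tau\equiv1$, then $V_\tau=V$.
Otherwise each cube of side $h_*$ contains a match with probability at least
$c\lambda$. As $\Phi'(0)\geq0$, the matrix $EV_\tau-cV$ is positive
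semidefinite. Changing one observation of fold 4 changes $V_\tau$ by $O(1/N)$,
so $V_\tau-EV_\tau=O_p(N^{-1/2})$ by the Efron--Stein inequality.

Work on the events of Lemmas \ref{L1} and \ref{L2}. We have $\check v=v-e$,
where
\begin{equation}\label{e}
e=w'(\beta-\check\beta)+\check\beta_2'(G-\widehat G_0),\qquad|e|\lesssim\epsilon .
\end{equation}
For a bandwidth $\ell\leq1$ put $\Phi_\ell(t)\equiv\int K(t')\Phi(t+\ell t')dt'$.
Given $(\widetilde z,x)$, the means of $(2d-1)K_\ell(\check v)$ and
$(2d-1)K'_\ell(\check v)$ are $\Phi_\ell(e)$ and $-\Phi'_\ell(e)$. Taylor's
theorem and the moment conditions on $K$ give
\begin{equation}\label{ker}
|\Phi_\ell(0)|\lesssim\ell^r,\qquad
|\Phi'_\ell(t)-\Phi'(0)|\lesssim\ell^{r-1}+|t|^{r_0-1}.
\end{equation}
Since $g$ is bounded, the conditional second moments of $K'_\ell(\check v)$
and of $K_\ell(\check v)-K_\ell(v)$ are $O(\ell^{-3})$ and $O(e^2\ell^{-3})$.
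Together with $\|\check w-w\|\leq\epsilon$, these facts yield
$\widehat V=V_\tau+O_p(\varrho)$ and
\begin{equation}\label{M0}
M_0=L+E_5[\tau\Phi'(0)\check we]+O_p(\epsilon\varrho).
\end{equation}

By Lemma \ref{L1}(b), \eqref{bw} and $J^*\lesssim\log N$,
\[
E(\|M_1-E_5M_1\|^2|\F)\lo\frac1{N\lambda}\max_{0\leq j\leq J}
\frac{\max\{1,(h_j^\alpha/\Delta)^{3/(r-1)}\}}{Nh_j^q}.
\]
The last ratio is the maximum of two powers of $h_j$. Up to a constant it is
therefore bounded by the larger of its values at $h=N^{-1/q}$ and
$h=N^{-1/(2\alpha+q)}$. The first value is $u^{-3/(r-1)}$. The second is at
most $\rho^2\Delta^{-3/r}$, because $\rho\leq\Delta^{1/r}$. So the right-hand
side is $\lo\Psi/(N\lambda)$.

It remains to evaluate
\[
E_5M_1=-\sum_{j=1}^{J^*}E_5\left[\tau\Phi'_{\sigma_j}(e)\check w\,
\check\beta_2'(\widehat G_j-\widehat G_{j-1})\right].
\]
By Lemma \ref{L1}(c), replacing each $\widehat G_j$ by $\overline G_j$ costs
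$O_p(N^{-1/2}\log N)$. By Lemma \ref{L1}(a) and \eqref{ker}, then replacing
each $\Phi'_{\sigma_j}(e)$ by $\Phi'(0)$ costs at most a constant times
\[
\sum_{j=1}^{J^*}h_{j-1}^\alpha(\log N)(\sigma_j^{r-1}+\epsilon^{r_0-1})
\lesssim\Delta/\log N+\epsilon^{r_0}.
\]
The sum now telescopes. Up to an error $\lo uN^{-s}$, it equals
$-E_5[\tau\Phi'(0)\check w\check\beta_2'(G-\widehat G_0)]$. By \eqref{e},
adding this to the second term of \eqref{M0} gives
\[
E_5[\tau\Phi'(0)\check ww'](\beta-\check\beta)
=\widehat V(\beta-\check\beta)+O_p(\epsilon\varrho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We have $\lambda\asymp u^D$. By \eqref{ineq} and \eqref{bw},
$(N\lambda\sigma)^{-1/2}\lo\Delta$ and $\epsilon\lo\Delta^{1/r}$. Hence
$\varrho\lo\Delta^{1-1/r}+\epsilon^{r_0-1}\to0$ and $\epsilon\varrho\lo\Delta$.
Since $\rho^2\Delta^{-3/r}\leq\Delta^{-1/r}$, the last two inequalities of
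\eqref{ineq} give $\Psi/(N\lambda)\lesssim\Delta^2$, so $R_N\lo\Delta$. Also
$L=O_p(\sigma^r+(N\lambda\sigma)^{-1/2})$ by \eqref{ker}. With probability
tending to one, $\widehat V$ has a bounded inverse and
\[
\widehat\beta^{(1)}-\beta=\widehat V^{-1}\left[M_0+M_1-\widehat V(\beta-\check\beta)\right].
\]
Lemma \ref{L3} gives the result for each rotation, and hence for the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $\nu=\nu_1<s$, so $u=\lambda=\tau=1$, $V_\tau=V$, and C7 is not used. The
first two inequalities of \eqref{ineq} now hold with a power of $N$ to spare.
For the second, this is because $r>1$. For the first, it follows from
$s>1/(2r-1)$ if $r\leq2$, and from $2s/(2s+1)\geq\min\{s,1/2\}>\nu_1$ if
$r>2$. Consequently $\epsilon^{r_0}\leq N^{-c}\Delta$,
$\epsilon\leq N^{-c}\Delta^{1/r}$ and $\Psi\leq N^{-c}\Delta^{-1/r}$. The
remainder in Lemma \ref{L3} is then $o_p(\Delta)$.

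Since $\sigma^r\leq\Delta\leq(N\sigma)^{-1/2}$, we obtain
$\widehat\beta^{(1)}-\beta=V^{-1}L+o_p((N\sigma)^{-1/2})$. Averaging over
rotations gives \eqref{lin}. The summands in \eqref{lin} are bounded by
$C/\sigma$, have mean $O(\sigma^r)$, and have variance $(\Sigma+o(1))/\sigma$.
The remaining claims follow from Chebyshev's inequality and Lindeberg's
theorem.
\end{proof}

\section{Proof of the Lower Bound: the Exponents $\nu_1$ and $\nu_2$}

In Appendices C and D we put $\Delta\equiv2\delta_N$, and $u$ and $\sigma$ are
chosen anew. It suffices to construct two priors on $\mathcal P$, concentrated
on values of $\beta$ at least $\Delta$ apart, such that the total variation
distance between the two laws of the sample tends to zero. Indeed, an
estimator with error less than $\delta_N$ would tell the two values apart.

We describe the construction for $k=p=1$. In general, append independent
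random signs $\widetilde z$ and the outcomes $dx_{(1)},\dots,dx_{(1)}^{p-1}$,
where $x_{(1)}$ is the first coordinate of $x$. Give all of them zero
coefficients. They carry no additional information.

Divide $[0,1]^q$ into cubes of side $H\to0$. Within a cube we use coordinates
that rescale it to $[0,1]^q$. Its \emph{interior} is
$\mathcal D\equiv[1/4,3/4]^q$ and its \emph{core} is
$\mathcal K\equiv[3/8,5/8]^q$. Fix the following smooth functions with bounded
derivatives:
\begin{itemize}
\item $\phi$, supported in $\mathcal D$ and equal to one on $\mathcal K$;
\item $\chi$, supported in $[-3,3]$ and equal to one on $[-2,2]$;
\item a probability density $\psi$ supported in $[3,4]$;
\item a distribution function $F_0$ that equals $1/2$ on $[-1,1]$ and has
positive derivative elsewhere, and a positive density $g_0$ such that $g_0F_0$
is constant on $[-2,2]$.
\end{itemize}
Put $\varphi_1\equiv g_0F_0$, $\varphi_0\equiv g_0(1-F_0)$, $\zeta\equiv z+1$
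and $T\equiv\beta G-1$, so that $v=\zeta+T(x)$. Given a density $f(x)$ and
functions $G(x)$ and $A(\zeta,x)$, let $(x,\zeta,d,y)$ have the density
\begin{equation}\label{dens}
\begin{cases}
\tfrac12f(x)\varphi_1(\zeta)\left(1\pm G(x)/2\right),&d=1,\ y=\pm2,\\[2pt]
f(x)\varphi_0(\zeta)-c_0\widetilde A(\zeta,x),&d=0,\ y=0,
\end{cases}
\end{equation}
where $\widetilde A\equiv A-\psi\int A\,d\zeta$.

\begin{lemma}\label{L4}
Suppose that $1/2\leq f\leq3/2$, $\|G-1\|_\alpha\to0$ and $\beta\to1$. Suppose
that $A=0$ off the cores, and that on the cores $A(\cdot,x)$ is supported in
$[-3,3]$ and satisfies
\[
A(-T(x),x)=0,\qquad\sup\nolimits_x\|A(\zeta,x)-\kappa(x)\zeta\chi(\zeta)\|_r\to0
\]
for some $\kappa(x)\in[1/2,3/2]$. There are $c_0>0$ and $B_0$, depending only
on $(r,\alpha,k,p,q)$, such that for large $N$ the density \eqref{dens} is
generated by a structure with parameter $\beta$ in the subclass of Theorem
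\ref{T3}.
\end{lemma}

\begin{proof}
The function $\widetilde A(\cdot,x)$ is supported in $[-4,4]$, has bounded
norm $\|\cdot\|_r$, and integrates to zero. For small $c_0$, \eqref{dens} is
thus a positive density that satisfies C4. Under it $x$ has density $f$,
$\pi_1=\int\varphi_1$, $\mu_0=0$ and $\mu_1=G$. This gives C1, C2, C6 and C7.

The odds of $d=0$ given $(\zeta,x)$ are
$(1-F_0)/F_0-c_0\widetilde A/(f\varphi_1)$. On $[-2,2]$ they are nonincreasing
in $\zeta$, because there $\varphi_1$ is constant and $\widetilde A=A$ is
nondecreasing. For $2\leq|\zeta|\leq4$ the first term has derivative below
$-c$, which dominates for small $c_0$. Hence $P(d=1|\zeta,x)$ is a continuous
distribution function in $\zeta$, and it equals $1/2$ at $-T(x)$. Let
$\varepsilon$ be independent of $z$ given $x$, with distribution function
$t\mapsto P(d=1|\zeta=t-T(x),x)$, and draw $y$ given $(x,d)$. This generates
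\eqref{dens} and satisfies \eqref{model} and C3.

On the cores, $\Phi(t)=c_0A(t-T(x),x)/f(x)$ for $|t|\leq1/2$, so
$|\Phi(t)|\geq c|t|$ there. As $H\to0$ and $G\to1$, the smallest eigenvalue of
$E[ww'1\{x\text{ is in a core}\}]$ is bounded away from zero. Since $w$ is
bounded, C5 follows from \eqref{score}.
\end{proof}

If a unique conditional median is desired, add
$N^{-2}\chi(\zeta)(\zeta+T(x))$ to $A$ for all $x$. This changes the law of
the sample by $O(1/N)$ in total variation.

\begin{proof}[Proof of Theorem \ref{T3} when $\delta_N=o(N^{-\nu_1})$]
Take $f=G=1$ and $\sigma=N^{-1/(2r+1)}$. For $\beta\in\{1,1+\Delta\}$ let
$A=\zeta\chi(\zeta)+(\beta-1)\chi(\zeta/\sigma)$ on the cores. Lemma \ref{L4}
applies because $\Delta=o(\sigma^r)$. The squared Hellinger distance between
the two laws of the sample is $O(N\Delta^2\sigma)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} when $\nu'>\nu_2$]
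Take $f=1$, $H\asymp N^{-1/(2\alpha+q)}$ and $\eta\equiv N^{-\delta}\rho$,
with $\delta>0$ so small that $\Delta=o(\eta^r)$. Fix an integer $M>1/\delta$.
The two hypotheses are $\beta=1\pm\Delta$. Independently in each cube, draw
$\gamma$ from the binomial law with parameters $M+1$ and $1/2$, and set
$\theta\equiv\pm(-1)^\gamma$, with the sign of the hypothesis. Let
$G\equiv1+\eta\gamma\phi$ and, on the core,
\[
A\equiv\chi(\zeta)(\zeta+\eta\gamma)
+\theta\Delta\sum_{j=0}^{M+1}(-1)^j(1+\eta j)\,\chi\!\left(\frac{8(\zeta+\eta j)}{\eta}\right).
\]
On the core $T=\eta\gamma\pm\Delta(1+\eta\gamma)$. At $\zeta=-T$ only the term
$j=\gamma$ of the sum is nonzero, and $A(-T)=0$. The second part of $A$ has
norm $\|\cdot\|_r$ of order $\Delta\eta^{-r}$, and
$\|G-1\|_\alpha\lesssim\eta H^{-\alpha}\to0$. So Lemma \ref{L4} applies.

Consider one observation in a given cube. Its likelihood ratio with respect to
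the case $\gamma=\theta=0$ is $1+\gamma U_1+\theta U_2$, where $U_1$ and $U_2$
are centered, are bounded by $C\eta$, and are the same under both hypotheses.
Since $E[(-1)^\gamma\gamma^i]=0$ for $i\leq M$, the moments of
$(\gamma,\theta)$ up to order $M$ agree under the two hypotheses. For $m$
observations, expand the product of the likelihood ratios over subsets of
observations. The terms are orthogonal, and those of size at most $M$ have the
same prior mean under both hypotheses. The squared $L_2$ distance between the
two mixed likelihood ratios is therefore at most
$4\sum_{j>M}\binom mj(C\eta)^{2j}$.

The allocation of observations to cubes has the same law under both
hypotheses, and $E\binom mj\leq(NH^q)^j$. Summing over cubes, the total
variation distance is at most
$CH^{-q}(NH^q\eta^2)^{(M+1)/2}\lesssim N^{1-\delta(M+1)}\to0$.
\end{proof}

\section{Proof of the Lower Bound: the Exponents $\nu_3$ and $\nu_4$}

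Decreasing $\nu'$ only strengthens the claim. So it remains to treat
\[
\nu=\nu_{3+l}<\nu'<\min\{\nu_1,\nu_2\},\qquad l\in\{0,1\}.
\]
As $\nu_{3+l}$ is a weighted average of $s$ and a number no smaller than
$\nu_1$, we have $s<\nu'<\nu_2<rs$. In particular $r>1$. For $\delta>0$ set
\[
H^{-1}\equiv\lceil N^{(1+\delta)/q}\rceil,\quad
\eta\equiv N^{-\delta}H^\alpha,\quad
u\equiv\frac{N^\delta\Delta}{\eta},\quad
\Lambda\equiv\frac{N^\delta\Delta}{\eta^l},\quad
\sigma^{r-l}\equiv N^\delta\Lambda .
\]
Fix $\delta$ so small that
\begin{equation}\label{small}
u,\quad\Lambda,\quad\sigma,\quad\eta/\sigma,\quad N\Delta^2u^D\sigma^{2l+1}
\qquad\text{are all }O(N^{-c}).
\end{equation}
This is possible because all five exponents are negative at $\delta=0$. For
the first three this follows from $\nu'>s$, for the fourth from $\nu'<rs$, and
for the last from $\nu'>\nu_{3+l}$. Fix an integer $M>1/\delta$.

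The parameter of one cube is a vector $\omega=(f,\kappa,\theta,\gamma)$ of
Borel functions on $[0,1]^q$. It ranges over the ball $\Omega$ of radius $1/2$
around $\omega_0\equiv(1,1,0,1)$ in the norm
$\max\{\|f\|_\infty,\|\kappa\|_\infty,\|\theta\|_\infty,\|\gamma\|_\alpha\}$.
For $\beta\in\{1,1+\Delta\}$ let $G\equiv1+\eta\phi\gamma$. Write $T$ for
$\beta(1+\eta\gamma)-1$, which agrees with $\beta G-1$ on the core, and define
\begin{equation}\label{fields}
F_1\equiv f,\quad F_2\equiv fG,\quad F_3\equiv\kappa,\quad
F_4\equiv\kappa T+\Lambda\theta T^l,\quad F_5\equiv\Lambda\theta .
\end{equation}
The density of $x$ is $f$ on $\mathcal D$. Off $\mathcal D$ it is the constant
that makes its average over the cube equal to one. On the core let
\[
A(\zeta,x)\equiv\chi(\zeta)\left[F_3(x)\zeta+F_4(x)\right]
-F_5(x)(-\zeta)^l\chi(\zeta/\sigma).
\]
The last term changes the level ($l=0$) or the slope ($l=1$) in a window of
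width $\sigma$. Its norm $\|\cdot\|_r$ is
$O(\Lambda\sigma^{l-r})=O(N^{-\delta})$. Since $|T|\lesssim\eta=o(\sigma)$, we
have $A(-T(x),x)=0$. Lemma \ref{L4} thus applies to any assignment of elements
of $\Omega$ to the cubes.

We shall match all moments of $F_1,\dots,F_4$ up to order $M$ exactly, so that
only $F_5$ distinguishes the hypotheses. For a function
$W(x_1,\dots,x_m;\xi_1,\dots,\xi_b)$ of points in $[0,1]^q$, let
$\|W\|_\otimes$ be the infimum of $\sum_n|c_n|$ over all representations
\[
W=\sum_nc_n\prod_{i\leq m}a_{n,i}(x_i)\prod_{j\leq b}a'_{n,j}(\xi_j),\qquad
\|a_{n,i}\|_\infty\leq1,\quad\|a'_{n,j}\|_\alpha\leq1 .
\]
This norm is complete. It is submultiplicative for functions with no
$\xi$-argument in common. Multiplication by a function of $\xi_j$ with bounded
norm $\|\cdot\|_\alpha$ is a bounded operation.

A \emph{monomial} of type $(m_1,m_2,m_3,b)$ is a product of $m_1$ values of
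$f$, $m_2$ values of $\kappa$ and $m_3$ values of $\theta$, taken at
$x_1,\dots,x_m$ with $m=m_1+m_2+m_3$, and of $b$ values of $\gamma$, taken at
$\xi_1,\dots,\xi_b$. We consider only types with $m\leq M$ and $b\leq M$.

\begin{lemma}\label{L5}
For each type let $W$ be a function of the evaluation points that is symmetric
within each of the four groups. There is a countably supported signed measure
on $\Omega$ that integrates every monomial to the corresponding value of $W$.
Its total variation is at most a constant times the sum of the norms
$\|W\|_\otimes$.
\end{lemma}

\begin{proof}
Take one product in a representation of one $W$. Regard its $n=m+b$ factors as
vectors $v_1,\dots,v_n$ of norm at most one, each having the relevant one of
the four coordinates as its only nonzero coordinate. For a monomial $Y$
consider
\[
\left.\partial_{t_1}\cdots\partial_{t_n}Y(t_1v_1+\dots+t_nv_n)\right|_{t=0},
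\]
read as $Y(0)$ if $n=0$. This is zero if $Y$ has a different type. Otherwise
it is the given product, summed over all permutations within the groups.

Every monomial has degree at most $2M$. By Lagrange interpolation in $t$, the
derivative is a fixed linear combination of values $Y(v)$ with
$\|v\|\leq4M^2$. By Lagrange extrapolation along the line from $\omega_0$ to
$v$, each $Y(v)$ is a fixed linear combination of $2M+1$ values of $Y$ in
$\Omega$. Now sum over the representation, divide by $m_1!m_2!m_3!b!$, and sum
over types.
\end{proof}

The next lemma provides a smooth function that vanishes at one set of points
and equals one at another, except for rare configurations. For $\alpha>1$ it
adapts the truncated cardinal polynomials of Aronow and Lopatto (2026).

\begin{lemma}\label{L6}
Let $I$ and $U$ partition $\{1,\dots,m\}$, with $m\leq M$. There is a function
$X(\xi)=X(x_1,\dots,x_m;\xi)$, depending on the $x_i$ only through the
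unordered families $(x_i)_{i\in I}$ and $(x_j)_{j\in U}$, such that
$X(x_i)=0$ for $i\in I$ and, with $R_j\equiv1-X(x_j)$ for $j\in U$,
\[
\|X\|_\otimes\lo1/u,\qquad\|R_j\|_\otimes\lo1,\qquad
\int R_j^2\,dx_1\cdots dx_m\lo u^D .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a fixed smooth function with compact support, and let
$0<t\leq1$. Expanding in a Fourier series on a large fixed torus gives, for
$x,x'\in[0,1]^q$,
\begin{equation}\label{fourier}
\varphi\left(\frac{x-x'}{t}\right)
=\sum_\upsilon c_\upsilon e^{\mathrm i\upsilon\cdot x}e^{-\mathrm i\upsilon\cdot x'},\qquad
\sum_\upsilon|c_\upsilon|(1+t\|\upsilon\|)\lesssim1 .
\end{equation}
Indeed, $c_\upsilon$ is proportional to $t^q$ times the Fourier transform of
$\varphi$ at $t\upsilon$. Passing to sines and cosines changes only constants.
Let $\phi_0$ be smooth, compactly supported, radially nonincreasing and equal
to one on the ball of radius $\sqrt q$.

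If $\alpha\leq1$, put $t\equiv u^{1/\alpha}$ and
$X(\xi)\equiv\prod_{i\in I}[1-\phi_0((\xi-x_i)/t)]$. Expand the product and
apply \eqref{fourier}. The function
$\xi\mapsto\exp(\mathrm i\sum_i\upsilon_i\cdot\xi)$ has norm
$\|\cdot\|_\alpha$ at most $Ct^{-\alpha}\prod_i(1+t\|\upsilon_i\|)$. Hence
$\|X\|_\otimes\lesssim1/u$, and likewise $\|R_j\|_\otimes\lesssim1$. Also
$0\leq R_j\leq1$, and $R_j=0$ unless some $x_i$ with $i\in I$ is within $Ct$
of $x_j$. That set has measure $O(t^q)=O(u^D)$.

If $\alpha>1$, let $\psi_n(x)\equiv\phi_0(2^nx)-\phi_0(2^{n+1}x)$ for
$n\geq0$. These functions are nonnegative, vanish near zero, and sum to one
for $0<\|x\|\leq\sqrt q$. Put
\[
X(\xi)\equiv\sum_{j\in U}\ \sum_{\mathbf n:\,2^{|\mathbf n|}\leq1/u}\ \prod_{i\neq j}
\psi_{n_i}(x_j-x_i)\frac{(\xi-x_i)\cdot(x_j-x_i)}{\|x_j-x_i\|^2},
\]
where $\mathbf n=(n_i)_{i\neq j}$ and $|\mathbf n|\equiv\sum_in_i$. The terms
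with index $j$ vanish at $\xi=x_i$ for every $i\neq j$. Each factor is affine
in $\xi$, and by \eqref{fourier} its coefficients have norm $O(2^{n_i})$. The
number of terms is $\lo1$, so $\|X\|_\otimes\lo1/u$. Moreover
\[
X(x_j)=\sum_{2^{|\mathbf n|}\leq1/u}\ \prod_{i\neq j}\psi_{n_i}(x_j-x_i)\in[0,1].
\]
Hence $\|R_j\|_\otimes\lo1$ and
$\int R_j^2\leq\int R_j\lesssim\sum_{2^{|\mathbf n|}>1/u}2^{-q|\mathbf n|}\lo u^q=u^D$.
\end{proof}

\begin{lemma}\label{L7}
There are countably supported probability measures $\Pi_0$ and $\Pi_1$ on
$\Omega$ with the following property. For $m\leq M$ and
$\mathbf t\in\{1,\dots,5\}^m$, the function
\[
\mathcal M_{\mathbf t}\equiv\int\prod_{i\leq m}F_{t_i}(x_i)\Big|_{\beta=1+\Delta}d\Pi_1
-\int\prod_{i\leq m}F_{t_i}(x_i)\Big|_{\beta=1}d\Pi_0
\]
is identically zero if no $t_i$ equals $5$. In all cases
$\int\mathcal M_{\mathbf t}^2\,dx_1\cdots dx_m\lo\Delta^2u^D$.
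\end{lemma}

\begin{proof}
\emph{A perturbation that depends on the configuration.} Put $\beta=1+\Delta$
and fix $\omega\in\Omega$. For a given type, let $I$ index the points at which
$f$ is evaluated and $U$ those at which $\kappa$ or $\theta$ is evaluated.
With $X$ from Lemma \ref{L6}, set
\[
\gamma^+(\xi)\equiv\gamma(\xi)-\frac{\Delta}{\beta\eta}(1+\eta\gamma(\xi))X(\xi).
\]
Then $\gamma^+(x_i)=\gamma(x_i)$ for $i\in I$. For $j\in U$ write
$\kappa_j\equiv\kappa(x_j)$, $\theta_j\equiv\theta(x_j)$ and
$T_j\equiv\eta\gamma(x_j)\geq\eta/2$. We have
\[
T_j^+\equiv\beta(1+\eta\gamma^+(x_j))-1=T_j+E_j,\qquad
E_j\equiv\Delta(1+T_j)R_j .
\]
Define
\[
\theta_j^+\equiv\theta_j-\frac{(\kappa_j+l\Lambda\theta_j)E_j}{\Lambda(T_j^+)^l}.
\]
For both values of $l$, direct substitution gives
\begin{equation}\label{keep}
\kappa_jT_j^++\Lambda\theta_j^+(T_j^+)^l=\kappa_jT_j+\Lambda\theta_jT_j^l .
\end{equation}
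Since $\|E_j/T_j\|_\otimes\lo\Delta/\eta\leq N^{-\delta}$, a geometric series
gives $\|1/T_j^+\|_\otimes\lesssim1/\eta$. By the choice of $u$ and $\Lambda$,
\begin{equation}\label{pert}
\|\gamma^+-\gamma\|_\otimes+\|\theta_j^+-\theta_j\|_\otimes\lo N^{-\delta},\qquad
\Lambda|\theta_j^+-\theta_j|\lesssim\Delta|R_j|/\eta^l .
\end{equation}

\emph{A signed measure that does not.} Let $\gamma^\circ$ be the constant
$-\Delta/(\beta\eta)$, for which $T=0$. Write $\langle\theta',\gamma'\rangle$
for the value of a monomial when $f$ and $\kappa$ are those of $\omega$ and
$(\theta,\gamma)$ is replaced by $(\theta',\gamma')$. Put
\[
W\equiv\langle\theta^+,\gamma^+\rangle-\langle\theta,\gamma\rangle
-l\left[\langle\theta^+,\gamma^\circ\rangle-\langle\theta,\gamma^\circ\rangle\right].
\]
This function is symmetric within groups and is zero for the empty monomial.
By \eqref{pert}, $\|W\|_\otimes\lo N^{-\delta}$ uniformly in $\omega$. For
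large $N$, Lemma \ref{L5} gives a signed measure $\varsigma_\omega$ with these
moments, with total mass zero and total variation at most $1/2$.

Now fix $\mathbf t$ and expand $\prod_iF_{t_i}(x_i)$ into monomials. By
\eqref{fields}, every monomial that occurs has $I=\{i:t_i\leq2\}$,
$U=\{i:t_i\geq3\}$ and $b\leq m$. So all of them involve the same $\gamma^+$
and $\theta_j^+$, and the integral of the product against
$\delta_\omega+\varsigma_\omega$ can be found by substitution. Here
$\delta_\omega$ is the point mass at $\omega$.

Substituting $(\theta^+,\gamma^+)$ at $\beta=1+\Delta$ gives each factor with
$t_i\leq4$ the value it has at $\omega$ and $\beta=1$. This follows from
$\gamma^+(x_i)=\gamma(x_i)$ for $i\in I$ and from \eqref{keep}. Call the
product of these values $Y$. If $l=1$, substituting $\gamma^\circ$ makes $F_4$
zero, so the product $Y^\circ$ of the factors with $t_i\leq4$ is the same for
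$\theta$ and $\theta^+$. Also $|Y-Y^\circ|\lesssim\eta$, since each factor
changes by $O(\eta)$. With $Z\equiv\{j:t_j=5\}$ we obtain
\begin{multline}\label{diff}
\int\prod_iF_{t_i}(x_i)\Big|_{\beta=1+\Delta}d(\delta_\omega+\varsigma_\omega)
-\prod_iF_{t_i}(x_i)\Big|_{\beta=1,\,\omega}\\
=\Lambda^{|Z|}\Big(\prod_{j\in Z}\theta_j^+-\prod_{j\in Z}\theta_j\Big)(Y-lY^\circ).
\end{multline}
This is zero if $Z$ is empty. In general $|Y-lY^\circ|\lesssim\eta^l$, so by
\eqref{pert} it is at most $C\Delta\sum_{j\in Z}|R_j|$ in absolute value. This
bound does not depend on $\omega$.

\emph{Positivity.} Let $Q_0\equiv\delta_{\omega_0}$ and
$Q_{n+1}\equiv\int|\varsigma_\omega|\,dQ_n(\omega)$. The measure $Q_n$ is
countably supported and has mass at most $2^{-n}$. Let $\Pi_0$ be
$\sum_{n\geq0}Q_n$ normalized to mass one. Then
$\int|\varsigma_\omega|\,d\Pi_0(\omega)\leq\Pi_0$, so
$\Pi_1\equiv\Pi_0+\int\varsigma_\omega\,d\Pi_0(\omega)$ is a probability
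measure. Integrate \eqref{diff} against $\Pi_0$ and apply Lemma \ref{L6}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} in the remaining cases]
Draw $\omega$ independently in each cube, from $\Pi_0$ if $\beta=1$ and from
$\Pi_1$ if $\beta=1+\Delta$. Every cube has probability $H^q$ under every
parameter. The allocation of observations to cubes therefore has the same law
under both hypotheses, and the cubes are independent given the allocation. The
probability that some cube receives more than $M$ observations is at most
$N(NH^q)^M\leq N^{1-\delta M}\to0$.

Let $p_0$ be the density \eqref{dens} on the rescaled cube for $f=G=1$ and
$A=0$. Let $\mathcal H$ be the Hilbert space with squared norm $\int h^2/p_0$.
The density of an observation given its cube is at least $cp_0$, and it has
the form
\[
p_*+\sum_{t=1}^5\mathcal T_tF_t .
\]
Here $p_*\in\mathcal H$ and the linear maps
$\mathcal T_t:L_2([0,1]^q)\to\mathcal H$ have bounded norms and do not depend
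on $(\beta,\omega)$. The function $F_5$ enters only through
$(-\zeta)^l\chi(\zeta/\sigma)$ and the integral of that function, so
$\|\mathcal T_5\|^2\lesssim\sigma^{2l+1}$.

Consider a cube with $m\leq M$ observations. The difference of its two mixture
densities is a bounded number of terms. Each term is a tensor product of maps
$\mathcal T_{t_i}$ applied to some $\mathcal M_{\mathbf t}$, multiplied by
copies of $p_*$. By Lemma \ref{L7}, every nonzero term contains
$\mathcal T_5$. The squared norm of the difference in
$\mathcal H^{\otimes m}$ is thus $\lo\Delta^2u^D\sigma^{2l+1}$. The same bound
holds for the squared Hellinger distance, because both mixtures are at least
$c^mp_0^{\otimes m}$.

Squared Hellinger distance is subadditive over independent cubes, and at most
$N$ cubes are occupied. Given any allocation with at most $M$ observations per
cube, the squared Hellinger distance between the two laws of the sample is
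therefore $\lo N\Delta^2u^D\sigma^{2l+1}$. By \eqref{small} this tends to
zero.
\end{proof}

\end{document}
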